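# BALAYAGE AND FOURIER FRAMES WITHOUT SPECTRAL SYNTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Beurling–Landau construction of Fourier frames by balayage assumes that the spectrum is a set of spectral synthesis and of strict multiplicity. We prove that, for every compact set $E\subseteq\mathbf R^d$, a uniformly discrete set onto which balayage is possible is a Fourier frame for $PW_E$. The $L^p$ analogue is true for $1\le p\le2$ and, already on the line, false for every $p>2$. The main step removes spectral synthesis from Beurling's theorem that balayage for a set of strict multiplicity extends to a neighborhood of the set. We also replace strict multiplicity by a weaker condition, which is necessary and sufficient for this extension to hold on all portions of $E$. Our constants are not explicit, and we show that they cannot be bounded in terms of the balayage constant alone.

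## 1. INTRODUCTION

We shall prove that balayage produces Fourier frames for every compact spectrum. Balayage is possible for a compact set $E\subseteq\mathbf R^d$ and a closed set $\Lambda\subseteq\hat{\mathbf R}^d$ if every finite measure can be swept onto $\Lambda$ without changing its Fourier transform on $E$. Beurling [5], [6] showed that this property extends from $E$ to a neighborhood of $E$, provided that $E$ is a set of strict multiplicity and of spectral synthesis. The frame inequality follows from the extension, and so does the density bound which Beurling conjectured and Landau [10] proved.

Benedetto and Wu [4] used this theory to obtain Fourier frames on interleaving spirals for MRI, and they single out spectral synthesis as one of its ingredients. The later theory of Au-Yeung and Benedetto [1] rests on Beurling's two hypotheses as well. Convex bodies satisfy both. Spectral synthesis, however, fails for the sphere in $\mathbf R^3$ (Schwartz) and for some compact subsets of the line (Malliavin), see [3]. It even fails for closures of bounded open sets. For general compact sets, the known passages between uniform and $L^2$ sampling inequalities, due to Olevskii and Ulanovskii [12], start from an inequality on a neighborhood of the spectrum. The difficulty is to reach that neighborhood.

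We show that spectral synthesis is not needed for this. Beurling's extension theorem holds for every compact set of strict multiplicity (Theorem 11). As a consequence, both hypotheses disappear from the frame theorem (Theorem 12). For an arbitrary compact set $E$ and a uniformly discrete set $\Lambda$, balayage implies that $\Lambda$ is a Fourier frame for $PW_E$. If $|E|>0$, it also implies that the lower density of $\Lambda$ is strictly greater than $|E|$.

Beurling uses synthesis to identify the balayage constant with the sampling constant for bounded functions. That step cannot be repaired: even for closures of open subsets of $[-1,1]$, the second constant is not bounded by any function of the first. We use Plancherel's theorem instead. If the transform of a measure vanishes on $E$, the measure need not annihilate the bounded functions with spectrum in $E$, but it has small norm as a convolution operator on finite energy signals with spectrum near $E$. Compactness reduces balayage to finitely many such measures, and an estimate for maxima of convolutions carries the resulting inequality from $L^\infty$ to $L^2$. Weak limits were introduced into the subject by Beurling. The convolution estimate is a sublinear relative of the spectral invariance theorems of Barnes [2] and Sjöstrand [13]. Theorems of that type were combined with weak limits, for Gabor frames, in [7].

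Section 2 fixes notation and recalls the duality between balayage and sampling. The main theorems are proved in Section 3. Section 4 contains a converse, together with examples which delimit the results. Frame bounds are discussed in Section 5.

## 2. FRAMES AND BALAYAGE

Throughout, $E\subseteq\mathbf R^d$ is compact and non-empty, $|E|$ is its Lebesgue measure, and $E_\varepsilon=E+\bar B(0,\varepsilon)$. The set $\Lambda\subseteq\hat{\mathbf R}^d$ is closed, $M(\Lambda)$ is the space of finite complex measures supported in $\Lambda$, and $M=M(\hat{\mathbf R}^d)$. We write
$$e_x(\gamma)=e^{-2\pi ix\cdot\gamma},\qquad \langle\mu,\phi\rangle=\int\phi\,d\mu,\qquad \hat\mu(x)=\langle\mu,e_x\rangle,\qquad \|\phi\|_\Lambda=\sup_\Lambda|\phi|.$$
A supremum over the empty set is $0$. For a measure $\sigma$ on $\mathbf R^d$ we put $\hat\sigma=\int e_x\,d\sigma(x)$. The *spectrum* of $\phi\in L^\infty(\hat{\mathbf R}^d)$ is the support of its inverse Fourier transform.

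**Definition 1** The *Bernstein space* $\mathcal B_E$ consists of the bounded continuous functions with spectrum in $E$. For $1\le p<\infty$ let $PW_E^p=\mathcal B_E\cap L^p$, and let $PW_E=PW_E^2$. A uniformly discrete set $\Lambda$ is a *sampling set* for $PW_E^p$ if there are $0<A\le B<\infty$ such that
$$\forall\,\phi\in PW_E^p,\qquad A\|\phi\|_p^p\le\sum_{\lambda\in\Lambda}|\phi(\lambda)|^p\le B\|\phi\|_p^p. \tag{1}$$
When $p=2$ we call $\Lambda$ a *Fourier frame* for $PW_E$.

If $v$ is a Schwartz function and $\hat v=1$ near the spectrum of $\phi\in\mathcal B_E$, then
$$\phi(\gamma)=\int v(\eta-\gamma)\phi(\eta)\,d\eta. \tag{2}$$
By Hölder's inequality,
$$\sum_{\lambda\in\Lambda}|\phi(\lambda)|^p\le\|v\|_1^{p-1}\int|\phi(\eta)|^p\sum_{\lambda\in\Lambda}|v(\eta-\lambda)|\,d\eta, \tag{3}$$
so the upper bound in (1) always holds. Formula (2) also gives $\langle\mu,\phi\rangle=\int(\mu*v)\phi$. Thus each $\mu\in M$ is weak-$*$ continuous on $\mathcal B_E\subseteq L^\infty$.

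Bernstein's inequality states that $|\phi(\gamma)-\phi(\eta)|\le2\pi a|\gamma-\eta|\,\|\phi\|_\infty$ if the spectrum of $\phi$ lies in $\bar B(0,a)$. Hence $PW^p_E\subseteq C_0$, and every bounded sequence in $\mathcal B_E$ has a subsequence which converges locally uniformly and weak-$*$.

**Definition 2** Let $\mathcal N_E$ be the weak-$*$ closed span of $\{e_x:x\in E\}$. We say that $E$ is a set of *spectral synthesis* if $\mathcal N_E=\mathcal B_E$. A *portion* of $E$ is a non-empty set $\overline{E\cap U}$ with $U$ open. We say that $E$ is of *strict multiplicity* if each portion carries a probability measure $\sigma$ with $\hat\sigma\in C_0$.

Both $\mathcal N_E$ and $\mathcal B_E$ are weak-$*$ closed and translation invariant. A measure $\mu\in M$ annihilates $\mathcal N_E$ exactly when $\hat\mu=0$ on $E$. By the Hahn–Banach theorem, $\mathcal N_E$ contains $\hat\sigma$ for each measure $\sigma$ on $E$, and
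$$\mathcal N_E\subseteq\mathcal B_E\subseteq\mathcal N_{E_\varepsilon}\qquad(\varepsilon>0). \tag{4}$$
For the last inclusion, use (2) with $\hat v$ supported in $E_\varepsilon$.

**Definition 3** The *balayage constant* $K(\Lambda,E)$ is the infimum of those $C$ for which every $\mu\in M$ admits $\nu\in M(\Lambda)$ with $\hat\nu=\hat\mu$ on $E$ and $\|\nu\|\le C\|\mu\|$. *Balayage is possible* if $K(\Lambda,E)<\infty$.

Let $\mathcal X$ stand for either $\mathcal N$ or $\mathcal B$. The *sampling constant* of $\Lambda$ for $\mathcal X_E$ is the infimum of those $C$ for which $\|\phi\|_\infty\le C\|\phi\|_\Lambda$ on $\mathcal X_E$. If it is finite, $\Lambda$ is a *sampling set* for $\mathcal X_E$. The sampling constant for $\mathcal B_E$ is denoted by $k(\Lambda,E)$.

The following duality is standard.

**Lemma 4** *If $C$ exceeds the sampling constant of $\Lambda$ for $\mathcal X_E$, then each $\mu\in M$ agrees on $\mathcal X_E$ with some $\nu\in M(\Lambda)$ satisfying $\|\nu\|\le C\|\mu\|$. The sampling constant for $\mathcal N_E$ equals $K(\Lambda,E)$, and*
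$$K(\Lambda,E)\le k(\Lambda,E)\le K(\Lambda,E_\varepsilon). \tag{5}$$

*Proof.* Let $Y$ be the quotient of $L^1$ by the annihilator of $\mathcal X_E$, so that $Y^*=\mathcal X_E$. Each $\mu\in M$ defines an element $[\mu]\in Y$ of norm at most $\|\mu\|$. The map $\ell^1(\Lambda)\to Y$, $c\mapsto\sum c_\lambda[\delta_\lambda]$, has adjoint $\phi\mapsto\phi|_\Lambda$. An operator whose adjoint is bounded below by a constant greater than $1/C$ is onto, and each $y$ has a preimage of norm at most $C\|y\|$. This proves the first assertion, and it bounds $K(\Lambda,E)$ by the sampling constant for $\mathcal N_E$. Sweeping the measures $\delta_\gamma$ gives the reverse bound. Finally, (5) follows from (4). ∎

**Remark 5** Every sampling set for $\mathcal X_E$ contains a uniformly discrete one. By Bernstein's inequality, a maximal $\delta$-separated subset will do when $\delta$ is small.

**Definition 6** Closed sets $\Lambda_n$ *converge weakly* to a closed set $\Gamma$ if each open set meeting $\Gamma$ eventually meets $\Lambda_n$, and each compact set missing $\Gamma$ eventually misses $\Lambda_n$. The closed sets, including $\emptyset$, form a compact metrizable space under this convergence. Let $W(\Lambda)$ be the closure in this space of the set of translates of $\Lambda$. We call $\Gamma$ a *uniqueness set* for a space of functions if only the zero function in the space vanishes on $\Gamma$.

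## 3. THE BALAYAGE THEOREM

The classical result is due to Beurling [6], see also [1].

**Theorem 7** *Let $E$ be a set of spectral synthesis and of strict multiplicity. Then $K(\Lambda,E)=k(\Lambda,E)$. If this number is finite, then $K(\Lambda,E_\varepsilon)<\infty$ for some $\varepsilon>0$.*

If the extension fails, a compactness argument produces a non-zero function in $\mathcal B_E$ which vanishes on a member of $W(\Lambda)$. Balayage only controls $\mathcal N_E$, and this is where synthesis enters. The implication (a) ⇒ (c) below closes the gap. The remaining implications are known, cf. [6], [12], and we include their short proofs.

**Theorem 8** *For any compact set $E$ and any closed set $\Lambda$, the following are equivalent.*

*(a) Every $\Gamma\in W(\Lambda)$ is a uniqueness set for $\mathcal N_E$.*

*(b) Every $\Gamma\in W(\Lambda)$ is a uniqueness set for $\mathcal B_E$.*

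*(c) $k(\Lambda,E_\varepsilon)<\infty$ for some $\varepsilon>0$.*

*(d) $K(\Lambda,E_\varepsilon)<\infty$ for some $\varepsilon>0$.*

*If $\Lambda$ is uniformly discrete, they are also equivalent to*

*(e) $\Lambda$ is a Fourier frame for $PW_{E_\varepsilon}$ for some $\varepsilon>0$.*

*In that case there is $\varepsilon>0$ such that $\Lambda$ is a sampling set for $PW^p_{E_\varepsilon}$ for all $1\le p<\infty$.*

The proof uses the following estimate. The maximum in (6) is a contraction on $L^\infty$, but it need not be one on $L^2$.

**Lemma 9** *Let $w_1,\dots,w_m\ge0$ satisfy $\int w_i\le1/2$. There is a constant $C$ such that $\|u\|_2\le C\|G\|_2$ whenever $u,G\ge0$ are bounded and measurable and*
$$\forall\,\gamma,\qquad u(\gamma)\le G(\gamma)+\max_{i}\int w_i(\eta)u(\gamma+\eta)\,d\eta. \tag{6}$$

*Proof.* Put $w_i^0=\min(w_i,\rho)\mathbf 1_{\bar B(0,\rho)}$ and $q=\sum_i(w_i-w_i^0)$. Fix $\rho$ so large that $\int q\le1/4$. For bounded $u\ge0$ define
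$$Pu(\gamma)=\max_i\int w_i^0(\eta)u(\gamma+\eta)\,d\eta,\qquad Qu(\gamma)=\int q(\eta)u(\gamma+\eta)\,d\eta,$$
and let $T=P+Q$. These operators are monotone, subadditive and positively homogeneous, and $\sup Tu\le\frac34\sup u$. By (6), $u\le G+Tu$. Iteration gives
$$u\le\sum_{n\ge0}T^nG. \tag{7}$$

Each of the $m$ convolutions defining $P$ commutes with $Q$, so its value on $Qu$ is at most $QPu$. Taking the maximum, we obtain $PQu\le QPu$. It follows that $PQ^ju\le Q^jPu$ and, by induction on $n$,
$$T^nG\le\sum_{j=0}^n\binom nj Q^jP^{n-j}G. \tag{8}$$

For $l\ge1$ we have
$$P^lG(\gamma)\le2^{1-l}\sup_{|\eta|\le(l-1)\rho}PG(\gamma+\eta)\le2^{1-l}\rho\int_{\bar B(\gamma,l\rho)}G.$$
By Young's inequality, $\|P^lG\|_2\le C_1(1+l)^d2^{-l}\|G\|_2$ for all $l\ge0$, where $C_1=C_1(\rho,d)$. The norm of $Q$ on $L^2$ is at most $1/4$. Hence (8) yields
$$\|T^nG\|_2\le C_1(1+n)^d(3/4)^n\|G\|_2,$$
and the lemma follows from (7). ∎

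*Proof of Theorem 8.* Clearly (b) implies (a), and (c) is equivalent to (d) by (5). Given $\varepsilon$, let $h$ denote a Schwartz function with spectrum in $\bar B(0,\varepsilon/2)$ and $h(0)=1$.

Assume (c). For $\phi\in\mathcal B_{E_{\varepsilon/2}}$, apply the sampling inequality to $\phi\,h(\cdot-\gamma)$. This gives
$$|\phi(\gamma)|\le k(\Lambda,E_\varepsilon)\sup_{\lambda\in\Lambda}|\phi(\lambda)h(\lambda-\gamma)|. \tag{9}$$
The same inequality holds with the supremum taken over any translate of $\Lambda$. It passes to weak limits because $h\in C_0$, and (b) follows. If $\Lambda$ is uniformly discrete, raise (9) to the power $p$, replace the supremum by a sum, and integrate in $\gamma$. This gives (1) on $PW^p_{E_{\varepsilon/2}}$, which proves (e) and the last assertion.

Assume (e). For $\phi\in\mathcal B_{E_{\varepsilon/2}}$ and any $\gamma_0$, the function $\psi=\phi\,h(\cdot-\gamma_0)$ lies in $PW_{E_\varepsilon}$, and
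$$|\phi(\gamma_0)|=|\psi(\gamma_0)|\le|E_\varepsilon|^{1/2}\|\psi\|_2. \tag{10}$$
Since $\sum_\lambda|h(\lambda-\gamma_0)|^2$ is bounded in $\gamma_0$, the lower frame inequality for $\psi$ gives (c).

It remains to prove that (a) implies (c). Fix a Schwartz function $v$ with $\hat v=1$ near $E_1=E+\bar B(0,1)$.

*Step 1: a local inequality.* Let $\Gamma\in W(\Lambda)$, and let $Y$ be the predual of $\mathcal N_E$ from Lemma 4. By (a), the elements $[\delta_\lambda]$, $\lambda\in\Gamma$, span a dense subspace of $Y$. We can therefore choose finitely many $\lambda_j\in\Gamma$ and $c_j\in\mathbf C$, and a function $r$ with $\|r\|_1<1/4$, such that the measure
$$\mu=\delta_0-\sum_jc_j\delta_{\lambda_j}-r(\eta)\,d\eta$$
satisfies $\hat\mu=0$ on $E$. Choose $\delta>0$ so small that
$$w(\eta)=|r(\eta)|+\sum_j|c_j|\sup_{|\zeta|\le\delta}|v(\eta-\lambda_j)-v(\eta-\lambda_j-\zeta)|$$
has integral at most $1/2$.

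Let $\mathcal U_\Gamma$ be the family of closed sets which contain, for each $j$, a point $\lambda_j'$ with $|\lambda_j'-\lambda_j|<\delta$. It is an open neighborhood of $\Gamma$. For such points and any $\psi\in\mathcal B_{E_1}$, we estimate $\psi(\lambda_j)-\psi(\lambda'_j)$ by (2) and obtain
$$|\psi(0)|\le\sum_j|c_j|\,|\psi(\lambda_j')|+|\langle\mu,\psi\rangle|+\int w|\psi|. \tag{11}$$

*Step 2: compactness.* Finitely many of the sets $\mathcal U_\Gamma$ cover $W(\Lambda)$. Let $\mu_i$ and $w_i$, $1\le i\le m$, be the corresponding measures and weights. For each $\gamma$, the set $\Lambda-\gamma$ lies in one of these neighborhoods. Apply the corresponding inequality (11) to $\psi(\gamma+\cdot)$. We find constants $c$ and $R$ such that, for all $\psi\in\mathcal B_{E_1}$ and all $\gamma$,
$$|\psi(\gamma)|\le c\,S\psi(\gamma)+\sum_i|\langle\mu_i,\psi(\gamma+\cdot)\rangle|+\max_i\int w_i(\eta)|\psi(\gamma+\eta)|\,d\eta. \tag{12}$$
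Here $S\psi(\gamma)=\sup\{|\psi(\lambda)|:\lambda\in\Lambda,\ |\lambda-\gamma|<R\}$, a bounded lower semicontinuous function.

*Step 3: passage to $L^2$.* Let $0<\varepsilon\le1$ and $\psi=\hat f$, where $f\in L^2(E_\varepsilon)$. The function $\gamma\mapsto\langle\mu_i,\psi(\gamma+\cdot)\rangle$ is the Fourier transform of $f\hat\mu_i$. By (12), Lemma 9 and Plancherel's theorem,
$$\|\psi\|_2\le Cc\,\|S\psi\|_2+C\Big(\sum_i\sup_{E_\varepsilon}|\hat\mu_i|\Big)\|\psi\|_2,$$
where $C$ does not depend on $\varepsilon$. Each $\hat\mu_i$ is continuous and vanishes on $E$. We may thus fix $\varepsilon$ so that the last term is at most $\frac12\|\psi\|_2$. Then
$$\forall\,\psi\in PW_{E_\varepsilon},\qquad\|\psi\|_2\le2Cc\,\|S\psi\|_2. \tag{13}$$

*Step 4: return to $L^\infty$.* Let $\phi\in\mathcal B_{E_{\varepsilon/2}}$ and $\psi=\phi\,h(\cdot-\gamma_0)$. Then $S\psi(\gamma)\le\|\phi\|_\Lambda\,h^*(\gamma-\gamma_0)$, where $h^*(\gamma)=\sup_{|\eta|<R}|h(\gamma+\eta)|$ belongs to $L^2$. By (10) and (13),
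$$|\phi(\gamma_0)|\le2Cc\,|E_\varepsilon|^{1/2}\|h^*\|_2\,\|\phi\|_\Lambda.$$
Since $\gamma_0$ is arbitrary, $k(\Lambda,E_{\varepsilon/2})<\infty$. ∎

To apply Theorem 8 we must pass from $\Lambda$ to its weak limits. The following condition permits this.

**Definition 10** The set $E$ is *$\mathcal X$-dispersive* if, for every portion $F$ of $E$ and every $\theta>0$, there is $\phi\in\mathcal X_F$ such that
$$\limsup_{|\gamma|\to\infty}|\phi(\gamma)|<\theta\|\phi\|_\infty.$$

Sets of strict multiplicity are $\mathcal N$-dispersive, and $\mathcal N$-dispersive sets are $\mathcal B$-dispersive. Examples are the closure of any bounded open set and, when $d\ge2$, any sphere. On the circle, the two conditions say that no portion belongs to the class $U_1'$, respectively $U'$, of the theory of sets of uniqueness [9].

**Theorem 11** *Suppose that $E$ is $\mathcal N$-dispersive and $K(\Lambda,E)<\infty$, or that $E$ is $\mathcal B$-dispersive and $k(\Lambda,E)<\infty$. Then $K(\Lambda,E_\varepsilon)$ and $k(\Lambda,E_\varepsilon)$ are finite for some $\varepsilon>0$.*

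*In particular, if $E$ is of strict multiplicity and $\Lambda$ is uniformly discrete, then balayage is possible if and only if $\Lambda$ is a Fourier frame for some $PW_{E_\varepsilon}$, $\varepsilon>0$.*

*Proof.* In either case $E$ is $\mathcal X$-dispersive and $\Lambda$ is a sampling set for $\mathcal X_E$. Let $C$ exceed the sampling constant. We verify (a) of Theorem 8.

Let translates $\Lambda_n$ of $\Lambda$ converge weakly to $\Gamma$, and fix $\gamma$. By Lemma 4 there are $\nu_n\in M(\Lambda_n)$ with $\|\nu_n\|\le C$ and $\phi(\gamma)=\langle\nu_n,\phi\rangle$ for all $\phi\in\mathcal X_E$. After passing to a subsequence, $\nu_n\to\nu$ weak-$*$ in $C_0^*$. Then $\nu\in M(\Gamma)$ and $\|\nu\|\le C$.

Fix $x\in E$. For each $j$ there is $\phi_j\in\mathcal X_E$ with spectrum in $\bar B(x,1/j)$ such that $\|\phi_j\|_\infty=1$ and $|\phi_j|<1/j$ outside a compact set. After a translation and multiplication by a unimodular constant, we may assume that $\phi_j(0)\to1$. Bernstein's inequality for $\phi_j\overline{e_x}$ shows that $\phi_j\to e_x$ pointwise. Each $\phi_j$ is within $1/j$ of a compactly supported continuous function, so
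$$|\phi_j(\gamma)-\langle\nu,\phi_j\rangle|=\lim_n|\langle\nu_n-\nu,\phi_j\rangle|\le2C/j.$$
Dominated convergence gives $e_x(\gamma)=\hat\nu(x)$. This holds for all $x\in E$, and so $\delta_\gamma-\nu$ annihilates $\mathcal N_E$. Hence $|\phi(\gamma)|\le C\|\phi\|_\Gamma$ for all $\phi\in\mathcal N_E$ and all $\gamma$, which proves (a). The assertions now follow from Theorem 8 and (5). ∎

In the next theorem there is no hypothesis on $E$ other than compactness. We write
$$D^-(\Lambda)=\liminf_{r\to\infty}\ \inf_\gamma\frac{\#(\Lambda\cap\bar B(\gamma,r))}{|\bar B(\gamma,r)|}.$$

**Theorem 12** *Let $E\subseteq\mathbf R^d$ be compact and let $\Lambda$ be uniformly discrete.*

*(a) If $K(\Lambda,E)<\infty$, then $\Lambda$ is a Fourier frame for $PW_E$ and a sampling set for $PW_E^p$, $1\le p\le2$. If moreover $|E|>0$, then $D^-(\Lambda)>|E|$.*

*(b) If $k(\Lambda,E)<\infty$, then $\Lambda$ is a sampling set for $PW^p_E$, $1\le p<\infty$.*

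*Proof.* (a) For $p\le2$ we have $PW_E^p\subseteq PW_E$, so there is nothing to prove if $|E|=0$. Otherwise let $F\subseteq E$ be the support of the measure $\mathbf 1_E\,dx$. Then $|F|=|E|$ and $PW_E^p=PW_F^p$. Every portion of $F$ has positive measure, so $F$ is of strict multiplicity by the Riemann–Lebesgue lemma. Since $K(\Lambda,F)\le K(\Lambda,E)$, Theorems 11 and 8 show that $\Lambda$ is a sampling set for the spaces $PW^p_{F_\varepsilon}$, for some $\varepsilon>0$. Landau's theorem [10] states that a Fourier frame for $PW_S$, with $S$ compact, satisfies $D^-(\Lambda)\ge|S|$. Hence $D^-(\Lambda)\ge|F_\varepsilon|>|E|$.

(b) We may assume that $\mathcal B_E\cap C_0\ne\{0\}$. Let $F\subseteq E$ be the closure of the union of the spectra of the functions in $\mathcal B_E\cap C_0$. Then $PW^p_E=PW^p_F$. An open set $U$ which meets $F$ contains a point $x$ of the spectrum of some $\phi\in\mathcal B_E\cap C_0$. Apply to $\phi$ a Fourier multiplier in $C_c^\infty(U)$ which equals $1$ near $x$. The result is a non-zero function in $C_0$ with spectrum in $F\cap U$. Thus $F$ is $\mathcal B$-dispersive. Since $k(\Lambda,F)<\infty$, Theorems 11 and 8 apply to $F$. ∎

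## 4. A CONVERSE AND EXAMPLES

Among hypotheses inherited by portions, those of Theorem 11 are the weakest possible. A set is *relatively dense* if it meets every ball of some fixed radius.

**Theorem 13** *Let $\mathcal X$ be $\mathcal N$ or $\mathcal B$. The following are equivalent.*

*(a) $E$ is $\mathcal X$-dispersive.*

*(b) For each portion $F$ of $E$ and each sampling set $\Lambda$ for $\mathcal X_F$, there is $\varepsilon>0$ with $K(\Lambda,F_\varepsilon)<\infty$.*

*(c) For each portion $F$ of $E$, every sampling set for $\mathcal X_F$ is relatively dense.*

*Proof.* A portion of a portion is a portion, so (a) implies (b) by Theorem 11. If $\Lambda$ is not relatively dense, then $\emptyset\in W(\Lambda)$. Hence (b) implies (c) by Theorem 8.

If (a) fails, there are a portion $F$ and a constant $c\ge1$ such that
$$\forall\,\phi\in\mathcal X_F,\qquad\|\phi\|_\infty\le c\limsup_{|\gamma|\to\infty}|\phi(\gamma)|. \tag{14}$$
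We claim that for each $n$ there is $R_n>n$ such that
$$\forall\,\phi\in\mathcal X_F,\qquad\sup_{|\gamma|\le n}|\phi|\le c\sup_{n\le|\gamma|\le R_n}|\phi|+\tfrac12\|\phi\|_\infty. \tag{15}$$
Otherwise, for every $j>n$, some $\phi_j$ of norm $1$ violates (15) with $j$ in place of $R_n$. A locally uniform limit $\phi\in\mathcal X_F$ of a subsequence then satisfies $\|\phi\|_\infty\ge c\sup_{|\gamma|\ge n}|\phi|+\frac12$, contrary to (14).

Choose points $\gamma_n$ so that the balls $\bar B(\gamma_n,R_n)$ are disjoint. Let $\Lambda$ be the complement of the union of the open balls $B(\gamma_n,n)$. The translates of (15) give $\|\phi\|_\infty\le c\|\phi\|_\Lambda+\frac12\|\phi\|_\infty$ on $\mathcal X_F$. So $\Lambda$ is a sampling set which is not relatively dense, and (c) fails. ∎

Theorem 13 concerns all portions at once. We do not know whether the assertion in (b) for $F=E$ alone implies (a).

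**Example 14** The identity in Theorem 7 fails without synthesis. Let $E\subseteq\mathbf R^3$ be the sphere of radius $1/(2\pi)$ about the origin, and let $\Lambda=\{|\gamma|\ge\pi/2\}$. Every $\phi\in\mathcal N_E$ satisfies $\Delta\phi+\phi=0$, and $s(\gamma)=\sin|\gamma|/|\gamma|$ belongs to $\mathcal N_E$. The quotient $u=\phi/s$ satisfies $\Delta u+2\nabla\log s\cdot\nabla u=0$ for $|\gamma|<\pi$. By the maximum principle,
$$\max_{|\gamma|\le\pi/2}|\phi|\le\frac\pi2\max_{|\gamma|=\pi/2}|\phi|. \tag{16}$$
Since $\|s\|_\Lambda=2/\pi$, we conclude that $K(\Lambda,E)=\pi/2$.

On the other hand, $\cos|\gamma|=s+\gamma\cdot\nabla s$ belongs to $\mathcal B_E$. The function $s+\frac12\cos|\gamma|$ equals $3/2$ at the origin. It decreases from $2/\pi$ to $-1/2$ as $|\gamma|$ goes from $\pi/2$ to $\pi$, and its modulus is at most $(\pi^{-2}+1/4)^{1/2}<2/\pi$ for $|\gamma|\ge\pi$. Hence $k(\Lambda,E)\ge3\pi/4$.

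By (16) and analyticity, the zero set of $\cos|\gamma|$ is a uniqueness set for $\mathcal N_E$, though not for $\mathcal B_E$. So the equivalence of (a) and (b) in Theorem 8 does not hold for one set $\Gamma$ at a time.

**Example 15** For every $2<p<\infty$, Theorem 12(a) fails for $PW^p_E$ when $d=1$.

A compact subset $H$ of the circle is a *Helson set* if every continuous function on $H$ is the restriction of an absolutely convergent Fourier series. There is then a constant $c\ge1$ such that $\|\sigma\|\le c\limsup_{|n|\to\infty}|\hat\sigma(n)|$ for all measures $\sigma$ on $H$, see [8], [9], [11]. Lev and Olevskii [11] proved that, for every $p>2$, some Helson set $H$ supports a non-zero distribution $T$ with Fourier coefficients in $\ell^p$.

After multiplying $T$ by a smooth function, shrinking $H$ and rotating, we may assume that $H\subseteq[-1/4,1/4]$. Regard $T$ as a distribution on the line. Its Fourier transform is $\phi_0=\sum_n\hat T(n)\hat\chi(\cdot-n)$, where $\chi\in C_c^\infty(-1/2,1/2)$ equals $1$ near $H$. Thus $0\ne\phi_0\in PW_H^p$.

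If $\phi\in\mathcal N_H$, then $\hat\mu|_H\mapsto\langle\mu,\phi\rangle$ is a well-defined functional on $C(H)$, and it is bounded by the open mapping theorem. Taking $\mu=\delta_\gamma$, we see that $\phi=\hat\sigma$ for a measure $\sigma$ on $H$. Hence (14) holds for $\mathcal N_H$. The proof of Theorem 13 and Remark 5 give a uniformly discrete set $\Lambda$ with $K(\Lambda,H)<\infty$ which misses a sequence of balls $B(\gamma_n,n)$. By (3), applied to $\Lambda-\gamma_n$, and dominated convergence,
$$\sum_{\lambda\in\Lambda}|\phi_0(\lambda-\gamma_n)|^p\longrightarrow0.$$
So $\Lambda$ is not a sampling set for $PW^p_H$. The same translates show that $k(\Lambda,H)=\infty$.

**Example 16** There is a constant $K_0$ with the following property. For every $L$ there are a set $E\subseteq[-1,1]$, which is the closure of an open set, and a closed set $\Lambda$ such that
$$K(\Lambda,E)\le K_0,\qquad L\le k(\Lambda,E)<\infty.$$
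By (5), $K(\Lambda,E_\varepsilon)\ge L$ for every $\varepsilon>0$.

Fix $H$, $c$ and $\phi_0$ as in Example 15. Choose $n$ so large that $\Lambda=\{|\gamma|\ge n\}$ satisfies $L\|\phi_0\|_\Lambda\le\|\phi_0\|_\infty$. By (14), $K(\Lambda,H)\le c$. Choose finitely many points $\eta_j$ so that each point of $[-n,n]$ is within $1/(8\pi)$ of one of them. Choose $\nu_j\in M(\Lambda)$ with $\|\nu_j\|\le2c$ such that the transform of $\mu_j=\delta_{\eta_j}-\nu_j$ vanishes on $H$.

We enlarge $H$ by Wiener's argument for synthesis at a point. Let $g$ be a Schwartz function with $\hat g=1$ on $[-1,1]$, and put $g_{x,\delta}(\gamma)=\delta g(\delta\gamma)e^{2\pi ix\gamma}$. If $\hat\mu(x)=0$, then
$$\|\mu*g_{x,\delta}\|_1\le\int\|g(\cdot-\delta\eta)-g\|_1\,d|\mu|(\eta)\longrightarrow0\qquad(\delta\to0).$$
Replacing $\mu$ by $\mu-\mu*g_{x,\delta}$ keeps the zeros of $\hat\mu$ and adds the interval $[x-\delta,x+\delta]$ to them. Let $\{x_m\}_{m\ge1}$ be dense in $H$. Make this replacement successively at $x_1,x_2,\dots$, for all $j$ at once, taking $\delta_m\le2^{-m}$ so small that each measure changes by at most $2^{-m-2}$ in norm. The limits $\mu_j'$ satisfy $\|\mu_j'-\mu_j\|\le1/4$, and their transforms vanish on
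$$E=\overline{\bigcup_m(x_m-\delta_m,x_m+\delta_m)}.$$
Note that $H\subseteq E\subseteq[-1,1]$.

For $\phi\in\mathcal N_E$ we obtain $|\phi(\eta_j)|\le2c\|\phi\|_\Lambda+\frac14\|\phi\|_\infty$. Bernstein's inequality then gives $\|\phi\|_\infty\le2c\|\phi\|_\Lambda+\frac12\|\phi\|_\infty$. Thus $K(\Lambda,E)\le K_0=4c$. Since $\phi_0\in\mathcal B_E$, we have $k(\Lambda,E)\ge L$. This constant is finite by Theorem 11.

## 5. FRAME BOUNDS

The proofs in Section 3 use compactness and do not give numerical frame bounds. The bounds are nevertheless uniform, once the balayage constant and a rate for strict multiplicity are fixed.

Let $a>0$, and let $\omega=\{\omega_j\}$ be a sequence of positive numbers. Let $\mathcal E(a,\omega)$ be the class of compact sets $E\subseteq\bar B(0,a)$ with the following property: for each $x\in E$ and each $j\geq 1$, the set $E\cap\bar B(x,1/j)$ carries a probability measure $\sigma$ with $|\hat\sigma(\gamma)|\le1/j$ for $|\gamma|\ge\omega_j$. Every set of strict multiplicity lies in such a class, as one sees by covering it with finitely many open balls of radius $1/(2j)$.

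**Theorem 17** *Given $d$, $a$, $\omega$ and $K_0$, there are $\varepsilon>0$ and $C<\infty$ such that $k(\Lambda,E_\varepsilon)\le C$ whenever $E\in\mathcal E(a,\omega)$ and $K(\Lambda,E)<K_0$. If $\Lambda$ is also uniformly discrete, then*
$$A=C^{-2}|\bar B(0,\varepsilon)|$$
*is a lower frame bound for $PW_E$.*

*Proof.* Suppose that the first assertion fails. Then there are $E^n\in\mathcal E(a,\omega)$, sets $\Lambda_n$ with $K(\Lambda_n,E^n)<K_0$, and functions $\phi_n$ with spectrum in $(E^n)_{1/n}$ such that $\|\phi_n\|_\infty=1$ and $\|\phi_n\|_{\Lambda_n}<1/n$. Translating both $\phi_n$ and $\Lambda_n$, we arrange that $|\phi_n(0)|\ge1/2$. Along a subsequence, $E^n\to E$ in the Hausdorff metric, $\Lambda_n\to\Gamma$ weakly, and $\phi_n\to\phi$ locally uniformly. The function $\phi\in\mathcal B_E$ is non-zero and vanishes on $\Gamma$.

Fix $\gamma$. Sweep $\delta_\gamma$ to $\nu_n\in M(\Lambda_n)$ with respect to $E^n$, where $\|\nu_n\|\le K_0$, and pass to a subsequence with weak-$*$ limit $\nu\in M(\Gamma)$. Given $x\in E$ and $j$, take $x_n\in E^n$ tending to $x$, and let $\sigma_n$ be the measures provided by the definition of $\mathcal E(a,\omega)$. A subsequence converges to a probability measure $\sigma$ on $E\cap\bar B(x,1/j)$. The transforms converge locally uniformly, so $|\hat\sigma|\le1/j$ outside $\bar B(0,\omega_j)$. In particular, $E$ is $\mathcal N$-dispersive.

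We have $\hat\sigma_n(\gamma)=\langle\nu_n,\hat\sigma_n\rangle$. Inserting a continuous, compactly supported cutoff which equals $1$ on $\bar B(0,\omega_j)$, and letting $n\to\infty$, we obtain
$$|\hat\sigma(\gamma)-\langle\nu,\hat\sigma\rangle|\le2K_0/j.$$
As $j\to\infty$ this gives $e_x(\gamma)=\hat\nu(x)$. Since $x$ and $\gamma$ are arbitrary, $K(\Gamma,E)\le K_0$ by Lemma 4. Theorem 11 now shows that $k(\Gamma,E)<\infty$, which contradicts the existence of $\phi$.

For the frame bound, let $h$ be the transform of normalized Lebesgue measure on $\bar B(0,\varepsilon)$. As in (9), each $\phi\in PW_E$ satisfies
$$|\phi(\gamma)|^2\le C^2\sum_{\lambda\in\Lambda}|\phi(\lambda)|^2|h(\lambda-\gamma)|^2.$$
Integrate in $\gamma$ and use $\|h\|_2^2=|\bar B(0,\varepsilon)|^{-1}$. ∎

**Example 18** The dependence of $A$ on $\omega$ cannot be removed, even for unions of three intervals with $|E|\ge1/2$. For $N\in\mathbf N$ let
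$$J=\Big[\frac34,\frac34+\frac1{8N}\Big],\qquad E=\Big[0,\frac12\Big]\cup J\cup(J+1),\qquad\Lambda=\mathbf Z\cup\Big(\frac12+N\mathbf Z\Big).$$
Write $\phi\in\mathcal B_E$ as $\phi_1+\phi_2+e_1\phi_3$, with $\phi_1\in\mathcal B_{[0,1/2]}$ and $\phi_2,\phi_3\in\mathcal B_J$. On $\mathbf Z$, the function $\phi$ agrees with $\phi_1+\phi_2+\phi_3\in\mathcal B_{[0,7/8]}$. Oversampling and a fixed smooth multiplier therefore bound $\|\phi_1\|_\infty$ and $\|\phi_2+\phi_3\|_\infty$ by an absolute multiple of $\|\phi\|_\Lambda$. On $\frac12+N\mathbf Z$ we have $\phi_2-\phi_3=\phi-\phi_1$. Since $N|J|=1/8$, oversampling bounds $\|\phi_2-\phi_3\|_\infty$ in the same way. Hence $K(\Lambda,E)$ is bounded independently of $N$.

Now take $\phi=(1-e_1)\psi$ with $0\ne\psi\in PW_J$. Then $\|\phi\|_2^2=2\|\psi\|_2^2$ and $\sum_\Lambda|\phi(\lambda)|^2=4N^{-1}\|\psi\|_2^2$. Every lower frame bound for $PW_E$ is therefore at most $2/N$.

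## 6. REFERENCES

[1] E. Au-Yeung and J. J. Benedetto, *Generalized Fourier frames in terms of balayage*, J. Fourier Anal. Appl. 21 (2015), 472–508.

[2] B. A. Barnes, *When is the spectrum of a convolution operator on $L^p$ independent of $p$?*, Proc. Edinburgh Math. Soc. 33 (1990), 327–332.

[3] J. J. Benedetto, *Spectral Synthesis*, Academic Press, New York (1975).

[4] J. J. Benedetto and H.-C. Wu, *A multidimensional irregular sampling algorithm and applications*, Proc. IEEE ICASSP (1999).

[5] A. Beurling, *Local harmonic analysis with some applications to differential operators*, Belfer Graduate School of Science, Annual Science Conference Proceedings (1966), 109–125.

[6] A. Beurling, *Balayage of Fourier–Stieltjes transforms*, The Collected Works of Arne Beurling, vol. 2, Birkhäuser, Boston (1989), 341–350.

[7] K. Gröchenig, J. Ortega-Cerdà, and J. L. Romero, *Deformation of Gabor systems*, Adv. Math. 277 (2015), 388–425.

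[8] J.-P. Kahane, *Séries de Fourier absolument convergentes*, Springer, Berlin (1970).

[9] A. S. Kechris and A. Louveau, *Descriptive Set Theory and the Structure of Sets of Uniqueness*, Cambridge Univ. Press, Cambridge (1987).

[10] H. J. Landau, *Necessary density conditions for sampling and interpolation of certain entire functions*, Acta Math. 117 (1967), 37–52.

[11] N. Lev and A. Olevskii, *Wiener's 'closure of translates' problem and Piatetski-Shapiro's phenomenon*, Ann. of Math. 174 (2011), 519–541.

[12] A. Olevskii and A. Ulanovskii, *On multi-dimensional sampling and interpolation*, Anal. Math. Phys. 2 (2012), 149–170.

[13] J. Sjöstrand, *Wiener type algebras of pseudodifferential operators*, Séminaire sur les Équations aux Dérivées Partielles 1994–1995, École Polytechnique, Exp. IV.
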